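# The Price of Privacy Accounting in Differentially Private ML Platforms

Claude

*Autonomous unpublished manuscript*

## Abstract

Differentially private (DP) ML platforms run one-shot pipelines and charge each release to a ledger. Many interactive DP algorithms are instead analyzed as a whole. We determine, up to logarithmic factors, how much extra data the ledger architecture can require.

We present *Fuse*, a platform that imitates any interactive $(1,c/n)$-DP mechanism on $n$ i.i.d. records, for a small constant $c$. It reproduces the entire transcript, however long, within a small constant statistical distance. It is $(\epsilon,\delta)$-DP on all data, and round $t$ reads $O\big(\frac{n^2}{\epsilon}\log\frac1\delta\log\frac{t}{\epsilon\delta}\big)$ records. Its ledger charges nothing for answers and charges once if the platform halts. Fuse is not computationally efficient in general.

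We also show that the quadratic cost is necessary when $\delta\le\epsilon^2/n^9$. This holds even if charges depend on each record's value and on the outputs, provided they are valid whatever the other records are. In this range of $\delta$, the worst-case cost of imitating a $1$-DP mechanism for $k$ rounds is $n\min(n,\sqrt k)/\epsilon$ records, up to logarithmic factors. Ledgers that charge before running a pipeline, as Sage's does, can need exponentially more records than the mechanism.

## 1 Introduction

A company that trains many models on sensitive data needs one privacy guarantee for all of them. Sage [1] obtains it through a division of labor. Developers write pipelines that are individually DP. The platform records what each pipeline costs each block of data, and retires exhausted blocks. The system keeps running if new data arrives quickly enough.

Algorithm designers often do better by analyzing a whole interaction at once. The sparse vector technique [9], private multiplicative weights [10] and data-dependent slicing [11] all beat the sum of their per-query costs. Platform designers have responded with richer ledgers, whose charges can be adaptive [4], specific to a record [5], dependent on the output [6, 8], or all three [7]. This raises a question about the architecture itself. *Can a ledger do everything that an interactive DP mechanism can do, and how much more data does it need?*

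We answer this question for i.i.d. data. We say that a platform *imitates* a mechanism if the two produce nearly the same transcript distribution, for every data distribution and every adaptive workload. Imitation carries over all statistical quality targets at once. Privacy is always required for worst-case data.

**One ledger suffices for every mechanism.** Fuse imitates any $(1,c/n)$-DP mechanism on $n$ records, to a small constant error, using $\tilde O(n^2/\epsilon)$ records (Theorem 1). The requirement grows only logarithmically with the number of releases. A logarithmically growing database therefore sustains the imitation forever.

**No per-record ledger does better.** There is a $1$-DP mechanism on $n$ records whose imitation for $k$ rounds takes $\Omega(n\min(n,\sqrt k)/\epsilon)$ records, if $\delta\le\epsilon^2/n^9$ (Theorem 2). The bound applies to every platform of one-shot pipelines whose accounting for a record is valid regardless of the other records. For pure DP mechanisms, it is tight up to logarithmic factors for every large enough $k$ (Corollary 2).

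**Charging after the release is essential.** If charges are fixed before each pipeline runs, imitating a $(1,1/k)$-DP mechanism on $O(\log k)$ records with the same privacy can take $\Omega(\sqrt k)$ records (Proposition 2).

Fuse lets each block of data forecast the distribution of the mechanism's next answer. It samples from a soft median of these forecasts. It also halts with a probability proportional to their *squared* disagreement. That probability is large enough to pay for the round's leakage. On i.i.d. data, it is also small enough to be summable over infinitely many rounds.

The lower bound starts from a property of ledgers: their guarantee for one record survives if all other records are rewritten between rounds. We construct data in which a record's meaning is determined only by joining it with another record. By rewriting the others, an adversary makes one record relevant to every request, and the platform cannot detect this.

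These results concern data requirements. Fuse needs the mechanism's output probabilities and may take exponential time.

## 2 Background

### 2.1 Mechanisms, Platforms and Workloads

Records, requests and outputs range over countable sets. A database is a list of slots, and the record $\bot$ marks an empty slot. Neighboring databases differ in one slot. Two distributions $P,Q$ are *$(\epsilon,\delta)$-indistinguishable* if $P(E)\le e^\epsilon Q(E)+\delta$ for every event $E$, and likewise with $P$ and $Q$ exchanged.

**Mechanisms.** A mechanism $M$ holds $n$ records, may keep hidden state, and answers one request per round. It is $(\epsilon,\delta)$-DP if every adaptive analyst's views on neighboring databases are $(\epsilon,\delta)$-indistinguishable. We write $\epsilon$-DP when $\delta=0$. For a transcript $\tau$ and a database $T$, let $M_T(\tau)$ be the probability that $M$ gives the answers in $\tau$ when it receives the requests in $\tau$. A mechanism with a finite lifetime gives a constant answer afterwards.

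**Platforms.** In round $t$, a platform sees the public history $h_t=(\tau_{t-1},r_t)$, which consists of the earlier requests and releases and the new request. It runs a one-shot pipeline on the database $S$ and releases a sample from a distribution $K_{h_t}(S)$. A public function extracts the answer from the release. Releases can be arbitrarily long, so they may include retries, validation results and auxiliary statistics. The pipeline of round $t$ reads only the first $N_t$ slots.

A platform keeps no secret other than the database. Without this restriction, all of $M$ could be entered in the ledger as a single item.

**Workloads.** A workload chooses each request from the earlier requests and answers. It may be randomized and may depend on the data distribution, but it does not see the sample.

**Definition 1 (Imitation).** A platform *imitates $M$ within $\beta$ for $k$ rounds* if the following holds for every distribution $D$ and every workload. When both run on i.i.d. records from $D$, the laws of their first $k$ requests and answers are within total variation distance $\beta$.

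### 2.2 Threat Model

To prove a lower bound against all ledgers, we need a definition that does not mention any particular arithmetic of charges. Write $(Z,x)$ for the database with $x$ in a designated slot and $Z$ in the other slots.

> **RewriteCompose$(\mathcal A,b,k)$**
>
> 1. $\mathcal A$ names a slot and two records $x^0,x^1$.
> 2. In each round $t=1,\dots,k$, $\mathcal A$ chooses a request $r_t$ and contents $Z_t$ for all other slots. It receives a sample from $K_{h_t}(Z_t,x^b)$.

**Definition 2 (Accountable Platform).** A platform is *$(\epsilon,\delta)$-accountable* if, for every $\mathcal A$ and $k$, the views of $\mathcal A$ for $b=0$ and $b=1$ are $(\epsilon,\delta)$-indistinguishable.

An accountable platform is DP, since $\mathcal A$ may hold $Z_t$ fixed. The next lemma shows why ledgers give accountability. Its argument is the standard one for Rényi filters [5], with output-dependent charges as in [8].

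**Lemma 1 (Ledgers Are Accountable).** Fix $\lambda>0$. Suppose that for each slot and each ordered pair $x,x'$ there are charges $c(h,o)\ge0$ that sum to at most $\bar c$ along every transcript. Suppose also that for all $h$ and $Z$, the distributions $P=K_h(Z,x)$ and $Q=K_h(Z,x')$ satisfy

$$\sum_o P(o)\Big(\frac{P(o)}{Q(o)}\Big)^{\lambda}e^{-\lambda c(h,o)}\le1. \tag{1}$$

Then the platform is $(\epsilon,\delta)$-accountable for $\epsilon=\bar c+\ln(1/\delta)/\lambda$. If (1) holds in round $t$ only after moving each of $P,Q$ by at most $\Delta_t$ in total variation, then $\delta$ increases by at most $(1+e^\epsilon)\sum_t\Delta_t$.

*Proof.* Fix the adversary's coins. In the world with $x$, the running product of the factors $(P/Q)^\lambda e^{-\lambda c}$ is a nonnegative supermartingale. By Markov's inequality, the transcript's log-likelihood ratio exceeds $\epsilon$ with probability at most $\delta$. For the last claim, apply this argument to the moved distributions. Each transcript law changes by at most $\sum_t\Delta_t$. ∎

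Definition 2 includes the usual accountants for one-shot pipelines. The composition theorems behind Sage [3, 4] already allow new neighboring databases in every round. Individual filters [5] take a supremum over the other records, and a record's retirement can be recomputed from its value and the history. The analysis of target charging [6] uses only a decomposition of each round's pair of output distributions. A guarantee stated for removing a record gives Definition 2 with parameters $(2\epsilon,(1+e^\epsilon)\delta)$, by passing through $\bot$.

### 2.3 Hellinger Distance

Let $H^2(p,q)=\sum_y(\sqrt{p(y)}-\sqrt{q(y)})^2$, and recall that $\mathrm{TV}\le H$. For $a\ge b\ge0$ we have $(\sqrt a-\sqrt b)^2\le(e^{\epsilon/2}-1)^2b+(a-e^\epsilon b)_+$. Hence $(\epsilon,\delta)$-indistinguishable distributions with $\epsilon\le1$ satisfy

$$H^2\le\epsilon^2/2+2\delta. \tag{2}$$

Let $P,Q$ be laws of $k$-round transcripts under the same deterministic workload. Let $p_t,q_t$ be their conditional output distributions in round $t$, and let $L_t=Q(\tau_t)/P(\tau_t)$. Then $\mathbb E_P[\sqrt{L_t}\mid\tau_{t-1}]=\sqrt{L_{t-1}}\,(1-H^2(p_t,q_t)/2)$. Telescoping gives

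$$H^2(P,Q)=\sum_{t=1}^k\mathbb E_P\big[\sqrt{L_{t-1}}\,H^2(p_t,q_t)\big]. \tag{3}$$

## 3 Fuse Architecture

Fuse takes a mechanism $M$ on $n$ records and parameters $\epsilon,\beta\in(0,1]$ and $\delta\in(0,1/2]$. It sets

$$g=\Big\lceil\frac{6\cdot10^4\,n}{\beta^2}\Big\rceil,\qquad \eta=\frac{\epsilon}{100\ln(2/\delta)},\qquad \phi_t=\frac{\beta^2}{300\,t^2}.$$

Let $m_t$ be the least positive integer $m$ such that

$$(2m+2)\,e^{-\eta m/2}\le\delta\phi_t. \tag{4}$$

Round $t$ uses the first $B_t=2m_t+1$ blocks of the database. We omit the index $t$ when discussing a single round.

### 3.1 Block Forecasts

A block consists of $n$ buckets of $g$ slots each. For a block $S$, let $P_S(\tau)$ be the average of $M_T(\tau)$ over the $g^n$ databases $T$ that take one record from each bucket.

Given the transcript $\tau$ and a request $r$, block $S_b$ computes the *forecast*

$$p_b(y)=\frac{P_{S_b}(\tau,r,y)}{P_{S_b}(\tau)}.$$

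If the denominator is zero, it uses a fixed default distribution. The forecast depends only on the block and the public history. In particular, a new block can join at any time.

### 3.2 The Release Rule

Let $w_i\propto e^{-\eta|i|}$ be a probability distribution on $\mathbb Z$. Adjacent weights differ by a factor $e^{\eta}$, and $\sum_{|i|\ge a}w_i\le2e^{-\eta a}$ for $a>0$.

> **FuseRelease$(p_1,\dots,p_B)$**
>
> 1. For each answer $y$, sort $p_1(y),\dots,p_B(y)$ as $z_{-m}\le\dots\le z_m$. Set $z_i=z_m$ for $i>m$, and $z_i=z_{-m}$ for $i<-m$.
> 2. Compute $\mathrm{med}(y)=\sum_iw_iz_i$ and $\mathrm{dis}(y)=\sum_{i,l}w_iw_l(\sqrt{z_i}-\sqrt{z_l})^2$.
> 3. Set $W(y)=\mathrm{med}(y)$ and $W(\mathsf{halt})=\phi+\sum_y\mathrm{dis}(y)$, where $\mathsf{halt}$ is a new symbol.
> 4. Release one outcome with probability proportional to $W$. After $\mathsf{halt}$, release nothing more.

The ledger charges $2\eta$ for $\mathsf{halt}$ and zero for every answer. The rest of $\epsilon$ covers the fixed term of Lemma 1.

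**Theorem 1 (Universality of Fuse).** Let $M$ be a $(1,\delta_0)$-DP mechanism on $n$ records, with $\delta_0\le\beta^2/(2\cdot10^4\,n)$. Then Fuse is $(\epsilon,\delta)$-accountable and imitates $M$ within $\beta$ for every number of rounds. Round $t$ reads

$$N_t=ngB_t=O\Big(\frac{n^2}{\beta^2\epsilon}\,\log\frac1\delta\,\log\frac{t}{\beta\delta\epsilon}\Big)$$

records.

The bound on $N_t$ follows from (4). We prove privacy in §4.1 and imitation in §4.2.

## 4 Fuse Composition Theory

### 4.1 Privacy Accounting

Changing one slot changes at most one forecast. We show that the resulting leakage is proportional to the probability of halting. This part assumes nothing about $M$ or the data.

**Lemma 2 (One-Round Privacy).** Let $\lambda=1/(10\eta)$. Consider two lists of forecasts that differ in one forecast. After each is moved by at most $\delta\phi$ in total variation, their release distributions satisfy (1), with charge $2\eta$ for $\mathsf{halt}$ and zero otherwise.

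*Proof.* **Clamping.** For each $y$, and in both lists, clamp the value of the differing forecast to the range of the $2m$ shared values. This changes $z_i$ only for $|i|\ge m$, and these indices have weight at most $2e^{-\eta m}$. All values stay in $[0,\sum_bp_b(y)]$. Summed over $y$, the changes in $\mathrm{med}$ and $\mathrm{dis}$ are at most $2Be^{-\eta m}$ and $4Be^{-\eta m}$. The total weight is at least $\phi$, so each release distribution moves by at most $6Be^{-\eta m}/\phi$. By (4), this is at most $\delta\phi$.

From now on we use the clamped lists and mark the second with primes. They share $2m$ values and have the same minimum and maximum. Therefore

$$z_{i-1}\le z_i'\le z_{i+1}\qquad\text{for all }i\in\mathbb Z.$$

**Ratios.** Fix $y$. Shifting indices gives

$$\sum_iw_{i+1}z_i\le\mathrm{med}'\le\sum_iw_{i-1}z_i, \tag{5}$$

so $\mathrm{med}'\le e^\eta\,\mathrm{med}$. For $i<l$ we have $(\sqrt{z'_l}-\sqrt{z'_i})^2\le(\sqrt{z_{l+1}}-\sqrt{z_{i-1}})^2$. The map $(i,l)\mapsto(i-1,l+1)$ is injective, so $\mathrm{dis}'\le e^{2\eta}\,\mathrm{dis}$.

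By symmetry, $W$ and $W'$ are within a factor $e^{2\eta}$ at every outcome. Their normalizations $P$ and $Q$ are within a factor $e^{4\eta}$.

**Variance.** The differences $w_{i\pm1}-w_i$ sum to zero and have absolute value at most $(e^\eta-1)w_i$. So (5) and Cauchy–Schwarz give

$$|\mathrm{med}'-\mathrm{med}|\le(e^\eta-1)\sum_{i,l}w_iw_l|z_i-z_l|\le2(e^\eta-1)\sqrt{\mathrm{dis}\cdot\mathrm{med}}.$$

Square, divide by $\mathrm{med}$, sum over $y$, and add the term for $\mathsf{halt}$:

$$\sum_o\frac{(W'(o)-W(o))^2}{W(o)}\le\big(4(e^\eta-1)^2+(e^{2\eta}-1)^2\big)W(\mathsf{halt})\le8.2\,\eta^2\,W(\mathsf{halt}).$$

Here we used $\eta\le1/100$. Put $R=W'/W$ and $s=Q/P=R/\mathbb E_PR$. Then

$$\mathbb E_P(s-1)^2=\frac{\mathrm{Var}_PR}{(\mathbb E_PR)^2}\le e^{4\eta}\,\mathbb E_P(R-1)^2\le9\eta^2P(\mathsf{halt}).$$

**Charging.** Since $s\ge e^{-4\eta}$ and $\lambda\ge10$, Taylor's theorem gives

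$$s^{-\lambda}\le1-\lambda(s-1)+\tfrac12\lambda(\lambda+1)e^{4\eta(\lambda+2)}(s-1)^2\le1-\lambda(s-1)+\lambda^2(s-1)^2.$$

As $\mathbb E_Ps=1$, it follows that $\mathbb E_Ps^{-\lambda}\le1+0.09\,P(\mathsf{halt})$. The charge on $\mathsf{halt}$ reduces this sum by at least $(1-e^{-0.2})e^{-0.4}P(\mathsf{halt})\ge0.12\,P(\mathsf{halt})$. This proves (1). ∎

*Proof of privacy in Theorem 1.* A transcript contains at most one $\mathsf{halt}$, so $\bar c=2\eta$. Rounds that do not read the slot satisfy (1) trivially. Apply Lemma 1 with $\delta/2$ and $\Delta_t=\delta\phi_t$. The resulting parameters are $2\eta+10\eta\ln(2/\delta)\le\epsilon$ and at most $\delta/2+(1+e)\delta\sum_t\phi_t\le\delta$. ∎

### 4.2 Quality Control

Fix $D$, a horizon $k$, and a workload. By fixing its coins, we may take the workload to be deterministic. Let $P$ be the transcript law of $M$ on $n$ i.i.d. records. For an i.i.d. block $S$, we have $\mathbb EP_S=P$.

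We first show that a typical block predicts the whole interaction well. This is a Hellinger form of the known link between DP and perfect generalization [12, 13, 14].

**Lemma 3 (Block Agreement).** $\mathbb E_SH^2(P_S,P)\le\gamma$, where $\gamma=6n/g+2n\delta_0\le\beta^2/5000$.

*Proof.* Let $S,S'$ differ in one slot. Write

$$P_S=(1-\tfrac1g)A+\tfrac1gA_1,\qquad P_{S'}=(1-\tfrac1g)A+\tfrac1gA_2.$$

Here $A$ is the transcript law when that slot is not selected, and $A_1,A_2$ are the laws when it is. Let $\hat A=\max(A_1,A_2)$ pointwise. The privacy of $M$ gives $\hat A\le eA+\nu$, for some $\nu\ge0$ of total mass at most $2\delta_0$. Also $P_S+P_{S'}\ge A+\hat A/g$. So, pointwise,

$$(\sqrt{P_S}-\sqrt{P_{S'}})^2\le\frac{(P_S-P_{S'})^2}{P_S+P_{S'}}\le\frac{\hat A^2}{g^2(A+\hat A/g)}\le\frac{e\hat A}{g^2}+\frac\nu g.$$

Thus $H^2(P_S,P_{S'})\le2e/g^2+2\delta_0/g$.

The Efron–Stein inequality bounds the variance of a function of independent variables by half the sum of its mean squared changes when one variable is resampled. Over the $ng$ slots, it gives

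$$\sum_\tau\mathrm{Var}\sqrt{P_S(\tau)}\le en/g+n\delta_0.$$

Finally, for $X\ge0$ and $a=\sqrt{\mathbb EX^2}$, we have $\mathbb E(X-a)^2=2a(a-\mathbb EX)\le2\,\mathrm{Var}X$. Apply this to $X=\sqrt{P_S(\tau)}$ and sum over $\tau$. ∎

The next lemma shows that the release rule tolerates a minority of arbitrary forecasts.

**Lemma 4 (One-Round Quality).** Let $p$ be a distribution on answers, and let $G$ contain at least $7B/8$ of the blocks. The release distribution $K$ satisfies

$$H^2(K,p)\le\frac{96}B\sum_{b\in G}H^2(p_b,p)+16\phi.$$

*Proof.* Let $E=\sum_y\sum_iw_i(\sqrt{z_i(y)}-\sqrt{p(y)})^2$. By convexity, $\sum_y(\sqrt{\mathrm{med}(y)}-\sqrt{p(y)})^2\le E$. Since $\mathrm{dis}(y)$ is twice the variance of $\sqrt{z_i(y)}$ under $w$, we also have $\sum_y\mathrm{dis}(y)\le2E$. Hence $\|\sqrt W-\sqrt p\|_2^2\le3E+\phi$. Normalizing a vector at most doubles its distance to a unit vector, so $H^2(K,p)\le12E+4\phi$.

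Suppose $|i|\le m/2$. At least $B/4$ forecasts have $p_b(y)\ge z_i(y)$, and at least $B/4$ have $p_b(y)\le z_i(y)$. So at least $B/8$ blocks in $G$ deviate from $p(y)$ as much as $z_i(y)$ does, and in the same direction. This gives

$$(\sqrt{z_i(y)}-\sqrt{p(y)})^2\le\frac8B\sum_{b\in G}(\sqrt{p_b(y)}-\sqrt{p(y)})^2.$$

For the other indices, bound the squared difference by $p(y)+\sum_bp_b(y)$. They contribute at most $2e^{-\eta m/2}(B+1)\le\phi$ to $E$, by (4). Therefore $E\le\frac8B\sum_{b\in G}H^2(p_b,p)+\phi$. ∎

*Proof of imitation in Theorem 1.* Draw all blocks i.i.d., and independently draw a transcript from $P$. Probabilities below refer to this experiment. Let $p_t$ be the conditional law under $P$ of the answer $y_t$. Let $p_{b,t}$ and $K_t$ be the forecasts and the release distribution along this transcript.

**Few blocks go bad.** Put $L_{b,t}=P_{S_b}(\tau_t)/P(\tau_t)$. Call block $b$ *bad* in round $t$ if $L_{b,t-1}<1/4$. By (3) and Lemma 3,

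$$\sum_t\mathbb E\big[\mathbb 1\{b\text{ is not bad in round }t\}\,H^2(p_{b,t},p_t)\big]\le2\gamma. \tag{6}$$

The process $L_{b,t}$ is a martingale, so $(\sqrt{L_{b,t}}-1)^2$ is a submartingale. Its mean is at most $\gamma$. By Doob's inequality, block $b$ is ever bad with probability at most $4\gamma$.

Call round $t$ *safe* if at most $B_t/8$ of its blocks are bad. The indicators of being ever bad are exchangeable across blocks, so their running averages form a reverse martingale. Its maximal inequality shows that some round is unsafe with probability at most $32\gamma$.

The $t$-th term of (6) is the same for all blocks. Lemma 4 therefore gives

$$\mathbb E\sum_{t\text{ safe}}H^2(K_t,p_t)\le192\gamma+16\sum_t\phi_t\le0.13\,\beta^2. \tag{7}$$

**From rounds to transcripts.** Let $X_t$ be the product of $\sqrt{K_s(y_s)/p_s(y_s)}$ over the safe rounds $s\le t$. Let $f(x)=(1-x)_+^2$. For all $x,r\ge0$,

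$$f(xr)\le f(x)+xf'(x)(r-1)+(r-1)^2.$$

For $x\le1$, this holds because $f'$ is $2$-Lipschitz. For $x>1$, it holds because $f(xr)\le f(r)$ and $f(x)=f'(x)=0$.

Whether round $t$ is safe is determined before $y_t$ is drawn. Given the blocks and the past, the factor $r=\sqrt{K_t(y_t)/p_t(y_t)}$ satisfies $\mathbb E(r-1)=-H^2(K_t,p_t)/2$ and $\mathbb E(r-1)^2\le H^2(K_t,p_t)$. Since $|xf'(x)|\le1/2$, summing over rounds and using (7) yields $\mathbb Ef(X_k)\le\frac54\cdot0.13\,\beta^2$.

Let $\Lambda$ be the probability that Fuse produces $\tau_k$ from the given blocks, divided by $P(\tau_k)$. If all rounds are safe, then $\Lambda=X_k^2$. The distance between Fuse's transcript law and $P$ is at most

$$\mathbb E(1-\Lambda)_+\le32\gamma+2\,\mathbb E(1-X_k)_+\le32\gamma+2\sqrt{\mathbb Ef(X_k)}\le\beta.\qquad∎$$

### 4.3 Mechanisms on Growing Databases

The mechanism being imitated may itself use a growing database.

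**Corollary 1 (Growing Databases).** Let $M$ be $1$-DP and read $n_t$ records by round $t$, for a fixed schedule $(n_t)$. Then the conclusions of Theorem 1 hold with $n^2$ replaced by $n_t^2\log^2(n_t+1)$.

*Proof.* Give the $a$-th bucket of every block $g_a=\lceil Ca\ln^2(a+1)/\beta^2\rceil$ slots. In round $t$, each block needs only its first $n_t$ buckets. The proof of Lemma 3 gives $\gamma=\sum_a6/g_a$, which is at most $\beta^2/5000$ for a large constant $C$. The rest of the proof is unchanged. ∎

## 5 Evaluation of Data Requirements

We compare Fuse with all other accountable platforms through three questions. **(Q1)** Is the quadratic cost necessary? **(Q2)** What is the cost for short workloads? **(Q3)** Could charges be paid before each release?

We use two lemmas, proved in Appendix A. The first says that a DP output is nearly independent of a random column of its input.

**Lemma 5 (Random Column).** Let $X$ be an $m\times J$ matrix of independent discrete entries, and let $X'$ be an independent copy. Let $A$ be $(1,\delta)$-DP with respect to replacing a row, and let $j$ be an independent uniform column index. Then $(j,X_{\cdot j},A(X))$ and $(j,X'_{\cdot j},A(X))$ are within total variation distance $m(J^{-1/2}+\delta)$.

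**Lemma 6 (Total Influence).** In the setting of (3), let $P,Q$ be $(\epsilon,\delta)$-indistinguishable with $\epsilon\le1$. Then

$$\sum_{t=1}^k\mathbb E_P\,\mathrm{TV}(p_t,q_t)\le\sqrt{3k(\epsilon^2/2+2\delta)}+2k\delta.$$

### 5.1 Necessity of the Quadratic Cost (Q1)

**Theorem 2 (Lower Bound for Accountable Platforms).** There are constants $c,k_0>0$ with the following property. Let $n,k\ge k_0$, $0<\epsilon\le1$ and $\delta\le\epsilon^2/n^9$. There is a $1$-DP mechanism $M$ on $n$ records of $\mathrm{poly}(n/\epsilon)$ bits such that every $(\epsilon,\delta)$-accountable platform imitating $M$ within $1/2$ for $k$ rounds reads at least

$$c\,n\min(n,\sqrt k)/\epsilon$$

records. This holds even if imitation is required only for non-adaptive workloads.

Take $k_0=320\cdot4800^2$. By ignoring later rounds, we may assume $k_0\le k\le n^2/k_0$. Suppose that a platform reads $N\le c'n\sqrt k/\epsilon$ records, for a small constant $c'\le1$. We show that it fails to imitate $M$. Set

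$$\rho=\frac1{120\max(n,k)},\qquad \mu=\frac{\rho nk}{40},\qquad J=\Big\lceil\frac{2n^{18}}{\epsilon^4}\Big\rceil,\qquad\kappa=\frac{2\epsilon^2}{n^9}.$$

Then $\mu=\min(n,k)/4800$, so $\mu^2\ge320k$. Each use of Lemma 5 in this subsection has at least $J/2$ columns, and hence error at most $\kappa$ per row.

**The data.** There are $J$ individuals and $J$ attributes. For each attribute $j$, draw $\xi_j$ uniformly from $[-1,1]$ and set $\theta_j=\rho(2+\xi_j)$. Individual $u$ has a label vector $\ell_u\in\{0,1\}^J$. Given $\theta$, all label bits are independent, with $\Pr[\ell_{u,j}=1]=\theta_j$.

For each ordered pair $u\ne v$, draw a uniform $\mathrm{pad}_{uv}\in\{0,1\}^J$ and set $\mathrm{enc}_{uv}=\ell_u\oplus\mathrm{pad}_{uv}$. The record of $u$ is

$$x_u=\big(u,\ (\mathrm{enc}_{uv})_{v\ne u},\ (\mathrm{pad}_{vu})_{v\ne u}\big).$$

One record reveals nothing about its labels, but any other record decrypts them. The distribution $D$ is uniform on these $J$ records.

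We treat the sampled individuals $u_1,u_2,\dots$ as uniformly random and distinct. This changes each probability by less than $0.01$.

**The workload.** The requests $j_1,\dots,j_k$ are uniformly random distinct attributes. The *score* of the answers $y_t\in\{-1,1\}$ is $\sum_t\xi_{j_t}y_t$. Any other answer counts as $y_t=0$.

**The mechanism.** $M$ groups its slots into $\lfloor n/2\rfloor$ fixed pairs and decrypts the labels of the first member of each pair. If a pair cannot be decrypted, it uses the zero vector. A pair *fires* in the first round in which its requested label is $1$, and never again. $M$ answers $+1$ with probability $0.7$ if some pair fires, and with probability $0.5$ otherwise.

Changing one record changes the firing round of one pair. The likelihood ratio is therefore at most $\frac{0.7}{0.5}\cdot\frac{0.5}{0.3}<e$, and $M$ is $1$-DP.

For a polynomial $F$, integration by parts gives the fingerprinting identity

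$$\mathbb E[\xi_jF(\theta_j)]=\frac\rho2\,\mathbb E\big[(1-\xi_j^2)F'(\theta_j)\big]. \tag{8}$$

Suppose that $a$ pairs have not fired before round $t$. Apply (8) to $F(\theta)=0.4(1-(1-\theta)^a)$. The round's conditional expected score is at least $\frac2{15}\rho a(1-3\rho a)\ge\rho a/8$.

Each pair ever fires with probability at most $3\rho k\le1/40$. So with probability at least $0.95$, half of the pairs never fire, and $a\ge n/5$ throughout. The conditional expectations then sum to at least $\mu$. The remainder of the score is a martingale of variance at most $k$. Chebyshev's inequality gives

$$\Pr[\text{the score of }M\text{ is at least }\mu/2]\ge0.9. \tag{9}$$

**Influence of one record.** We now run the platform on the sample $S$. Let $S^{-i}$ be $S$ with $\bot$ in slot $i$. For $b\in\{0,1\}$, define

$$d_{t,i}=\mathrm{TV}\big(K_{h_t}(S),K_{h_t}(S^{-i})\big),\qquad \omega^b_{t,i}=\frac{\mathbb 1\{\ell_{u_i,j_t}=b\}}{\Pr[\ell_{u_i,j_t}=b\mid\theta,j_t]}\in[0,1/\rho].$$

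Thus $\mathbb E[\omega^b_{t,i}d_{t,i}]$ is the mean influence of record $i$ when its requested label is forced to be $b$. In $M$, this quantity can be a constant for $b=1$. The main lemma says that accountability forces its average over rounds down to $O(\epsilon/\sqrt k)$.

**Lemma 7 (Rewriting Bound).** For every $i$ and $b$, $\ \sum_t\mathbb E[\omega^b_{t,i}d_{t,i}]\le4\epsilon\sqrt k$.

*Proof.* Fix $i,b$ and abbreviate the two variables as $\omega_t,d_t$. Let $\mathcal N$ be the experiment in which the data and requests are drawn as before, but the platform runs on $Z=S^{-i}$. Since the platform is DP,

$$\mathbb E[\omega_td_t]\le e\,\mathbb E_{\mathcal N}[\omega_td_t]+\delta/\rho. \tag{10}$$

Write $u=u_i$ and $C=(\theta,j_1,\dots,j_k,x_u)$.

*Step 1: in $\mathcal N$, the labels $\ell_u$ stay hidden given $C$ and the transcript.* Condition on $\theta$, the requests, the list $V$ of the other sampled individuals, their labels, and the pads within $V$. The remaining content of $Z$ is the matrix with entries

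$$(\mathrm{enc}_{vw},\mathrm{pad}_{wv}),\qquad v\in V,\ w\notin V.$$

These entries are independent and uniform. Row $v$ lies in one record, and $u$ is an independent uniform column index. By Lemma 5, replacing column $u$ with an independent copy, while keeping the transcript, changes their joint law by at most $N\kappa$.

The pair $(x_u,\ell_u)$ can be generated from column $u$ and fresh randomness. Draw $\ell_u$ from its law given $\theta$. For $v\in V$, set $\mathrm{enc}_{uv}=\ell_u\oplus\mathrm{pad}_{uv}$ and $\mathrm{pad}_{vu}=\mathrm{enc}_{vu}\oplus\ell_v$. Draw the other strings of $x_u$ uniformly. After the replacement, all strings in $x_u$ are uniform and independent of $(u,\ell_u,\tau_k)$. So $\ell_u$ is then independent of $(C,\tau_k)$ given $\theta$.

Consequently, in $\mathcal N$, redrawing $\ell_u$ given $\theta$ changes the law of $(C,\tau_k,\ell_u)$ by at most $2N\kappa$. After redrawing, $\omega_t$ has mean $1$ given $(C,\tau_k)$. Let $\mathcal N_t$ be the probability measure with density $\omega_t$ relative to $\mathcal N$. Since $\omega_t\le1/\rho$, the laws of $(C,\tau_t)$ under $\mathcal N_t$ and $\mathcal N$ are within

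$$\zeta=2N\kappa/\rho.$$

*Step 2: the adversary.* The adversary draws $C$ from $\mathcal N$ and names slot $i$ with the records $\bot$ and $x_u$. In round $t$, it requests $j_t$. It draws $Z_t$ from the conditional law of $Z$ given $(C,\tau_{t-1})$ under $\mathcal N_t$, choosing arbitrarily where this law is undefined. In words, it rewrites the other records so that they fit the transcript and make the requested label of $x_u$ decrypt to $b$.

Let $\mathcal R$ be the law of this game when slot $i$ holds $\bot$. In both $\mathcal R$ and $\mathcal N_t$, the same conditional law leads from $(C,\tau_{t-1})$ to the database and release of round $t$.

Let $\alpha_t$ be the distance between the laws of $(C,\tau_t)$ under $\mathcal R$ and $\mathcal N$, so $\alpha_0=0$. The law of $(C,\tau_t,Z_t)$ under $\mathcal R$ is within $\alpha_{t-1}+\zeta$ of the law of $(C,\tau_t,Z)$ under $\mathcal N_t$. It follows that $\alpha_t\le\alpha_{t-1}+2\zeta$. Since $d_t$ is a function of $(C,\tau_{t-1},Z)$,

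$$\mathbb E_{\mathcal N}[\omega_td_t]\le\mathbb E_{\mathcal R}\,\mathrm{TV}\big(K_{h_t}(Z_t,x_u),K_{h_t}(Z_t,\bot)\big)+2k\zeta.$$

*Step 3: accountability.* For each fixing of the adversary's coins, Lemma 6 applies to the two worlds of the game. Together with (10), this gives

$$\sum_t\mathbb E[\omega_td_t]\le e\Big(\sqrt{3k(\epsilon^2/2+2\delta)}+2k\delta+2k^2\zeta\Big)+\frac{k\delta}\rho.$$

The square root contributes at most $3.4\,\epsilon\sqrt k$. Since $k\le n^2$, $N\le n^2/\epsilon$ and $1/\rho\le120n^2$, the other terms total at most $3000\,\epsilon/n$. ∎

The next lemma shows that a platform with small influences learns little about the requested attribute.

**Lemma 8 (Fingerprinting Bound).** Let $f\in[-1,1]$ be a function of $\tau_t$ and $\xi_{j_1},\dots,\xi_{j_{t-1}}$. Then

$$\mathbb E[\xi_{j_t}f]\le\rho\sum_{i=1}^N\sum_{b\in\{0,1\}}\mathbb E[\omega^b_{t,i}d_{t,i}]+N\kappa.$$

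*Proof.* Condition on the requests, the sampled individuals, and all $\theta_j$ with $j\ne j_t$. Let $F(\theta_{j_t})$ be the conditional mean of $f$. The parameter $\theta_{j_t}$ affects $f$ only through the $N$ independent bits $\ell_{u_i,j_t}$. Hence $F$ is a polynomial, and

$$F'=\sum_i\big(\mathbb E[f\mid\ell_{u_i,j_t}=1]-\mathbb E[f\mid\ell_{u_i,j_t}=0]\big).$$

In the $i$-th term, draw the last release from $K_{h_t}(S^{-i})$ instead of $K_{h_t}(S)$. Averaged over $\theta_{j_t}$ and the conditioning, the absolute change in that term is at most $2\sum_b\mathbb E[\omega^b_{t,i}d_{t,i}]$.

Now also fix all of $\theta$, all pads, and all labels except $\ell_{u_i}$. This fixes $S^{-i}$, so the modified $f$ depends on $\ell_{u_i}$ only through $\tau_{t-1}$. Let $\pi_j^b$ be the law of $\tau_{t-1}$ given $\ell_{u_i,j}=b$. The modified term has absolute value at most the mean of $2\,\mathrm{TV}(\pi^1_{j_t},\pi^0_{j_t})$.

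The vector $\ell_{u_i}$ has independent entries and affects only record $i$. Apply Lemma 5 to this single row and the attributes not yet requested. For column $j$, the distance in that lemma equals $2\theta_j(1-\theta_j)\,\mathrm{TV}(\pi_j^1,\pi_j^0)$, and $2\theta_j(1-\theta_j)\ge\rho$. Averaging over $j_t$ gives

$$\mathbb E\,\mathrm{TV}(\pi^1_{j_t},\pi^0_{j_t})\le\kappa/\rho. \tag{11}$$

Thus $\mathbb E|F'|\le2\sum_{i,b}\mathbb E[\omega^b_{t,i}d_{t,i}]+2N\kappa/\rho$. The lemma follows from (8). ∎

*Proof of Theorem 2.* Let $\hat\xi_t=\mathbb E[\xi_{j_t}\mid\tau_t,\xi_{j_1},\dots,\xi_{j_{t-1}}]$. Apply Lemma 8 with $f=\mathrm{sign}(\hat\xi_t)$, sum over $t$, and use Lemma 7:

$$\mathbb E\sum_t|\hat\xi_t|\le8\rho N\epsilon\sqrt k+kN\kappa\le320\,c'\mu+1.$$

For small $c'$, Markov's inequality shows that $\sum_t|\hat\xi_t|\ge\mu/4$ with probability at most $1/20$.

The variables $y_t(\xi_{j_t}-\hat\xi_t)$ are martingale differences with second moments at most $1$. Their sum reaches $\mu/4$ with probability at most $16k/\mu^2\le1/20$. So the platform's score reaches $\mu/2$ with probability at most $0.1$.

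Compare this with (9), allowing $0.01$ on each side for repeated individuals. The two probabilities differ by more than $1/2$. Hence they do so for some fixed $\xi$, $D$ and request sequence. For that choice the score is a function of the answers, so imitation within $1/2$ fails. ∎

### 5.2 Cost of Short Workloads (Q2)

For $k\le n^2$ and pure DP mechanisms, ordinary strong composition matches Theorem 2 up to a logarithmic factor.

**Proposition 1 (Short Workloads).** Let $0<\epsilon\le1$ and $0<\delta\le1/2$. Every $1$-DP mechanism on $n$ records can be imitated exactly for $k$ rounds by an $(\epsilon,\delta)$-accountable platform on $O(n\sqrt{k\log(1/\delta)}/\epsilon)$ records.

*Proof.* Use one block, with a bucket size $g$ chosen below, and sample from its forecast. The transcript law is $\mathbb EP_S=P$. In the notation of Lemma 3, $A_1\le e\min(A,A_2)$, so $P_S\le(1+2/g)P_{S'}$. Every forecast is therefore $(4/g)$-DP.

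By [3], $k$ adaptively chosen $\epsilon_0$-DP computations are together $(\epsilon_0\sqrt{2k\ln(1/\delta)}+k\epsilon_0(e^{\epsilon_0}-1),\delta)$-DP, even if the neighboring databases are chosen anew in every round. So $g=O(\sqrt{k\log(1/\delta)}/\epsilon)$ suffices. ∎

Theorems 1 and 2 and Proposition 1 combine as follows.

**Corollary 2 (The Price of Accounting).** Let $n,k\ge k_0$, $0<\epsilon\le1$ and $0<\delta\le\epsilon^2/n^9$. Let $N^*$ be the least $N$ such that every $1$-DP mechanism on $n$ records is imitated within $1/10$ for $k$ rounds by some $(\epsilon,\delta)$-accountable platform on $N$ records. Then

$$\Omega\Big(\frac{n\min(n,\sqrt k)}\epsilon\Big)\le N^*\le O\Big(\frac{n\min(n,\sqrt k)}\epsilon\,\log\frac1\delta\,\log\frac k\delta\Big).$$

### 5.3 Cost of Charging in Advance (Q3)

Call a platform *prepaid* if, for every slot, every record $x$ and every transcript,

$$\sum_t\sup_ZH^2\big(K_{h_t}(Z,x),K_{h_t}(Z,\bot)\big)\le1.$$

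By (2), this includes Sage's basic block composition with $\epsilon_g\le1$ and $\delta_g\le1/4$. It also includes individual Rényi filters with budget at most $1$, since $H^2$ is at most every Rényi divergence of order at least $1$.

**Proposition 2 (Prepaid Ledgers).** For large $k$, there is a $(1,1/k)$-DP mechanism on $O(\log k)$ records such that every prepaid $(1,1/k)$-DP platform imitating it within $1/10$ for $k$ rounds reads $\Omega(\sqrt k)$ records. Fuse needs only $\mathrm{polylog}(k)$ records for the same privacy and imitation guarantees.

*Proof.* Draw $\xi,\theta$ and $j_1,\dots,j_k$ as in §5.1, now with $\rho=1/4$ and $J=k^2+k$. Records are unencrypted vectors of independent bits with means $\theta_j$. Request $t$ is $j_t$ if $|\xi_{j_t}|\ge1/2$, and a blank request otherwise. Let $\sigma(\xi)=\mathrm{sign}(\xi)\,\mathbb 1\{|\xi|\ge1/2\}$. The score is $\sum_t\sigma(\xi_{j_t})y_t$.

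For at most $k$ rounds, the mechanism reports the majority bit of the requested attribute, as a sign. It stops when AboveThreshold finds the count within $n/16$ of $n/2$. That test is $1$-DP and uses Laplace noise of constant scale [9, Theorem 3.23].

Majorities on neighboring databases differ only if the count is within $1$ of $n/2$. For $n=C\log k$ with $C$ large, the test lets such a round through with total probability at most $1/k$. So the mechanism is $(1,1/k)$-DP. Requested attributes have $|\theta_j-1/2|\ge1/8$, so all answers are correct with probability $0.99$. An imitating platform thus has expected score at least $k/2-0.02k-0.2k\ge k/4$.

Suppose the platform is prepaid and reads $N$ records. Emptying the slots one at a time and using Cauchy–Schwarz gives

$$\sum_t\mathrm{TV}\big(K_{h_t}(S),K_{h_t}(\bot^N)\big)\le N\sqrt k.$$

Let $f(\tau_{t-1},j_t)$ be the mean answer to request $j_t$ on the empty database. Replacing each $y_t$ by $f$ in the score changes its expectation by at most $2N\sqrt k$.

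Define $F$ from $f$ as in Lemma 8. The argument for (11), with $\kappa=2/k$, gives $\mathbb E|F'|\le16N/k$. Since $\mathbb E\sigma=0$ and $\theta_{j_t}$ is uniform on an interval of length $1/2$,

$$\mathbb E[\sigma F]\le\mathbb E\int|F'|\,d\theta\le8N/k.$$

Hence $k/4\le2N\sqrt k+8N$, so $N=\Omega(\sqrt k)$. The claim about Fuse is Theorem 1. ∎

## 6 Related Work

Our results concern *privacy accounting*. Sage [1] builds on composition theorems and filters [3, 4]. Later accountants add individual charges [5], target charging [6], ex-post Rényi charges [8], and combinations of these [7]. Regehr et al. [19] characterize when exact filters are free. Taylor et al. [18] separate filters by the information they use. These works ask how well given releases can be accounted for. We allow the platform to choose any releases, and compare it with arbitrary interactive mechanisms. We know of no earlier universality theorem or matching lower bound for this comparison.

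Fuse draws on *stability-based aggregation*. Its blocks and exponentially decaying weights follow sample-and-aggregate and smooth sensitivity [15]. Bassily et al. [16] pay only for unstable votes. The closest precedent for Lemma 2 is the boundary wrapper of Cohen and Lyu [6], which adds a charged outcome whose probability tracks the chance of a non-modal answer. Those methods save budget when answers are nearly deterministic. Fuse also saves it when answers have high entropy, provided that the blocks agree on their distribution.

For *one-shot algorithms*, Bun et al. [12] pass from DP through perfect generalization [13] to replicability, with a quadratic increase in sample size. Lemma 3 is a version of their first step; see also [14]. Their second step, correlated sampling, is applied to the entire output. Applied round by round, it pays the sum of the per-round total variation distances, which can exceed the distance between transcripts by a factor of order $\sqrt k$. Fuse pays squared Hellinger distances instead. The analysis in §4.2 uses the classical idea of the Hellinger process [20].

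Among *lower bounds*, Dwork, Naor and Vadhan [17] limit mechanisms that ignore earlier queries and answers. Our platforms may use the full public history. Identity (8) comes from fingerprinting [21, 22], and Hardt and Ullman [23] used encryption to hide information from a mechanism. The new ingredient in Theorem 2 is the rewriting adversary of Lemma 7.

For *growing databases*, Cummings et al. [24] turn static DP algorithms into growing ones by rerunning them on a schedule. Corollary 1 instead reproduces a whole stateful interaction with one-shot pipelines.

## 7 Summary and Future Work

On i.i.d. data, a platform of one-shot pipelines and a ledger can imitate every interactive $(1,c/n)$-DP mechanism. A single output-dependent charge suffices, with quadratically more data and logarithmic growth over time. For polynomially small $\delta$, no refinement of per-record accounting improves the worst case by more than logarithmic factors. Without output-dependent charges, the gap can be exponential.

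Three limitations remain. First, Fuse's forecasts average over exponentially many subsamples, and we do not know which mechanisms admit efficient imitation. Second, the quality guarantee assumes a fixed data distribution, although the privacy guarantee does not. Third, Theorem 2 concerns accounts attached to raw records. Its hard mechanism can be certified by keeping accounts for joined pairs, in the spirit of PINQ's stable transformations [2]. Theorem 1 bounds what such accounts can gain, but it is open whether they always allow a near-linear overhead.

## Appendix A. Proofs of the Auxiliary Lemmas

### A.1 Proof of Lemma 5

First let $m=1$. Let $A_x$ be the output law on input $x$, and let $\bar A=\mathbb EA_X$. By DP, for $x$ in the support of $X$ we can write

$$A_x(\tau)=\psi(x,\tau)\bar A(\tau)+\nu(x,\tau),$$

where $0\le\psi\le e$, $\nu\ge0$ and $\sum_\tau\nu(x,\tau)\le\delta$. For a fixed column $j$, the distance in the lemma is

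$$\frac12\sum_\tau\mathbb E\,\big|\mathbb E[A_X(\tau)\mid X_j]-\bar A(\tau)\big|\le\delta+\frac12\sum_\tau\bar A(\tau)\sqrt{\mathrm{Var}\,\mathbb E[\psi(X,\tau)\mid X_j]}.$$

The coordinates of $X$ are independent, so the centered conditional expectations are orthogonal projections onto mutually orthogonal subspaces. Their variances therefore sum over $j$ to at most $\mathrm{Var}\,\psi(X,\tau)\le e^2/4$. By Cauchy–Schwarz, the average distance is at most $\delta+\frac e4J^{-1/2}$.

For general $m$, replace the displayed entries $X_{aj}$ by $X'_{aj}$ for $a=1,\dots,m$ in turn, leaving the input of $A$ unchanged. In step $a$, condition on all other rows of $X$ and $X'$, and apply the case $m=1$. The triangle inequality finishes the proof. ∎

### A.2 Proof of Lemma 6

Let $E_t$ be the event $L_{t-1}<1/9$. Then $P(E_t)\le eQ(E_t)+\delta\le\frac e9P(E_t)+\delta$, so $P(E_t)\le2\delta$. These events contribute at most $2k\delta$ to the sum.

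Outside $E_t$ we have $\sqrt{L_{t-1}}\ge1/3$. By (3) and (2),

$$\sum_t\mathbb E_P\big[\mathbb 1_{E_t^c}\,H^2(p_t,q_t)\big]\le3H^2(P,Q)\le3(\epsilon^2/2+2\delta).$$

The claim follows from $\mathrm{TV}\le H$ and Cauchy–Schwarz. ∎
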